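\documentclass[a4paper,11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Nt}{\mathcal{N}_t}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Uad}{\mathcal{U}_{\mathrm{ad}}}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem{Remark}{Remark}[section]

\begin{document}

\title[Backward uniqueness and inverse design for fragmentation]{Existence, backward uniqueness and inverse design in a multiple fragmentation model}
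\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the linear multiple fragmentation equation with a rate $S$ that is bounded on bounded sets and a mass conserving breakage function $b$. We first characterize the kernels for which a finite particle number and a finite moment of order $r\ge1$ are propagated. When $xb(x,y)$ is bounded and $r>1$, the criterion is explicit and places no restriction on the growth of $S$. We then ask whether a mass conserving solution is determined by its final state. If $xb(x,y)$ is bounded and $S$ is nondecreasing, this is so for all data of finite mass. For general $b$ it is not: two disjoint size distributions can become identical in finite time. For $S(x)=x^\alpha$, $\alpha>0$, we find the exact threshold. Given a positive nondecreasing sequence $(a_p)$, the data whose moments of order $1+\alpha p$ are at most $(Ca_p)^p$, for some $C$, form a class of backward uniqueness for every $b$ if and only if $\sum_p(pa_p)^{-1/2}=\infty$. Finally, when $xb(x,y)$ is bounded, the least-squares inverse design problem with a pointwise bound and a bound on a moment of order $r>1$ has exactly one solution.
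\end{abstract}

\maketitle

\section{Introduction}

Grinding, droplet breakup and polymer degradation all turn large objects into smaller ones. When the objects break independently of each other, the number density $f(x,t)$ of particles of size $x>0$ at time $t\ge0$ obeys the linear multiple fragmentation equation
\begin{align}\label{eq}
\frac{\partial f(x,t)}{\partial t}=\A f(x,t):=\int_x^\infty b(x,y)S(y)f(y,t)\dd y-S(x)f(x,t),
\end{align}
with
\begin{align}\label{ic}
f(x,0)=f_0(x).
\end{align}
A particle of size $y$ breaks at rate $S(y)$, and $b(\cdot,y)$ is the mean size distribution of its fragments. Throughout the paper $S$ and $b$ are nonnegative Borel functions such that, for every $y>0$,
\begin{align}\label{standing}
\bar S(y):=\sup_{0<x\le y}S(x)<\infty,\qquad \int_0^y xb(x,y)\dd x=y,\qquad b(x,y)=0\ \text{ for }x\ge y.
\end{align}
The mean number of fragments is $\nu(y):=\int_0^yb(x,y)\dd x$. It may be infinite, and we use the convention $0\cdot\infty=0$.

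The theory of \eqref{eq} goes back to Filippov \cite{Filippov} and to Ziff and McGrady \cite{ZM}, and is surveyed in \cite{BLL}. Our starting point is the recent work of Das \cite{Das}. Its Theorem~2.1 asserts the existence of mass conserving solutions in $X_{0,r}=L^1((1+x^r)\mathrm{d}x)$ when $S(x)\le S_0x^\alpha$ with $0\le\alpha\le r-1$ and $xb(x,y)$ is bounded. Its Theorem~3.1 asserts, for the same kernels, that the functional
\begin{align}\label{cost}
J(f_0)=\frac12\int_0^\infty\big(f(x,T;f_0)-f^\ast(x)\big)^2\dd x
\end{align}
has at least one minimizer among admissible initial data. Das also raises the question that motivates this functional: \emph{does the state at time $T$ determine the earlier states?}

The closest earlier result is due to Banasiak \cite[Theorem 2.2]{Ban}, who extended \cite{BL}. Suppose that $\nu(y)\le C(1+y^l)$ and that the fragments do not concentrate near the size of the parent (hypothesis $H_3$ below). Then \eqref{eq} generates an analytic semigroup on $X_{0,r}$ for every $r>\max\{1,l\}$. More general weights are studied by Kerr, Lamb and Langer \cite{KLL1,KLL2}. Analytic semigroups are injective (see \cite{Miller} for estimates), so the question has a positive answer whenever such a generation theorem applies. Banasiak's theorem does not cover data which only have finite mass, or general breakage functions. These two cases are our main concern.

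Other inverse problems for \eqref{eq} aim at the coefficients, as in \cite{DET}. For coagulation--fragmentation models, the initial density is reconstructed from boundary data in the presence of size diffusion in \cite{LTN}, and an optimal control problem is treated in \cite{Sartor}. We know of no earlier determination of the classes of backward uniqueness for \eqref{eq}, and of no earlier example in which two mass conserving solutions merge.

\subsection{Contributions and organization}
\begin{itemize}
\item Section~\ref{S2} gives a necessary and sufficient condition for solvability in $X_{0,r}$ (Theorem~\ref{thm:ex}). If $S$ is bounded, or if $r>1$ and $H_3$ holds, the condition reads
\[
\min\{1,S(y)\}\,\nu(y)\le C(1+y^r)\quad\text{a.e.}
\]
This covers all kernels of \cite{Das}. It also shows that Theorem~2.1 there needs a hypothesis on $\nu$.

\item Section~\ref{S3} contains the main result, Theorem~\ref{thm:bu}. If $xb(x,y)$ is bounded and $S$ is nondecreasing, finite mass is enough for backward uniqueness, however fast $S$ grows. For arbitrary kernels it is enough that the moments of $\bar S$ satisfy a condition of Carleman type. Under $H_3$, the function $\bar S$ in this condition can be replaced by $\log(1+x)$.

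\item Section~\ref{S4} shows that both Carleman-type conditions are optimal (Theorem~\ref{thm:sharp}). Backward uniqueness can fail for $S(x)=x^2$, binary breakage and data with all moments finite. It can also fail at the endpoint $r=1$ under the hypotheses of \cite{Ban}, with bounded $\nu$.

\item Section~\ref{S5} proves that $J$ has exactly one minimizer once a bound on the $r$-th moment is added to the admissible set of \cite{Das} (Theorem~\ref{thm:opt}). This holds for all kernels of \cite{Das}, and for all kernels satisfying $H_3$ if $r>1$. Without the added bound a minimizer need not exist. Section~\ref{S6} treats three examples.
\end{itemize}

\section{Solvability of the forward problem}\label{S2}

For $r\ge0$ let $X_r=L^1((0,\infty);x^r\mathrm{d}x)$, with norm $\|\cdot\|_r$, and let $X_{0,r}=X_0\cap X_r$, with norm $\|\cdot\|_{0,r}=\|\cdot\|_0+\|\cdot\|_r$. A superscript $+$ denotes the positive cone. The letters $C$ and $c$ stand for positive constants that may change from line to line.

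\begin{defn}\label{def}
A solution of \eqref{eq}--\eqref{ic} on $[0,T]$ is a real measurable function $f$ with $f(\cdot,t)\in X_1$ for each $t$ and such that, for a.e.\ $x$,
\begin{enumerate}
\item[i.] $f(x,\cdot)$ is continuous on $[0,T]$;
\item[ii.] $\int_0^T\int_x^\infty b(x,y)S(y)|f(y,s)|\dd y\dd s<\infty$;
\item[iii.] $f(x,t)=f_0(x)+\int_0^t\A f(x,s)\dd s$ for all $t\in[0,T]$.
\end{enumerate}
A nonnegative solution is mass conserving if $\|f(t)\|_1$ is constant.
\end{defn}

The following hypotheses are assumed only where they are mentioned.
\begin{enumerate}
\item[$H_1$.] $S(x)\le S_0x^\alpha$ for some $S_0>0$ and $0\le\alpha\le r-1$.
\item[$H_2$.] $xb(x,y)\le\bar b$ for all $x,y$. By \eqref{standing}, necessarily $\bar b\ge1$.
\item[$H_3$.] $\displaystyle\limsup_{y\to\infty}\,y^{-2}\int_0^yx^2b(x,y)\dd x<1$.
\item[$H_4$.] One of the following holds:
\[
\text{(fast)}\quad\int_1^\infty\frac{\mathrm{d}x}{x(1+S(x))}<\infty,
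\qquad\qquad
\text{(slow)}\quad\int_1^\infty\frac{\mathrm{d}x}{x(1+\bar S(x))}=\infty .
\]
\end{enumerate}
Hypotheses $H_1$ and $H_2$ come from \cite{Das}, and we use $H_1$ only for comparison. Hypothesis $H_3$ is condition (13) of \cite{Ban}, and we shall see that it follows from $H_2$. Hypothesis $H_4$ holds whenever $1+\bar S\le C(1+S)$. In particular it holds for every nondecreasing rate and every bounded rate.

We use the classical description of \eqref{eq} by a tagged fragment \cite{Filippov,TK}. Let $Y_0>Y_1>\cdots$ be the Markov chain with transition operator
\[
P\phi(y)=\frac1y\int_0^y\phi(x)\,xb(x,y)\dd x .
\]
Let $Z_t$ be the process that stays at $Y_n$ for an exponential time of rate $S(Y_n)$ and then moves to $Y_{n+1}$. We write $\PP_y$ and $\E_y$ when $Y_0=y$. The number $\Nt$ of jumps up to time $t$ is a.s.\ finite, since all rates along the path are at most $\bar S(y)$. In this notation, $H_3$ provides $\theta\in(0,1)$ and $y_1\ge1$ such that
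\begin{align}\label{theta}
\E_y[1+Y_1]\le\theta(1+y)\qquad\text{for }y\ge y_1 .
\end{align}

The next lemma is standard. We include the proof for completeness.

\begin{Lemma}[The mass conserving flow]\label{lem:U}
The identity
\begin{align}\label{dual}
\int_0^\infty\phi(x)\,x\,U(t)f_0(x)\dd x=\int_0^\infty\E_y[\phi(Z_t)]\,yf_0(y)\dd y\qquad(\phi\text{ bounded and Borel})
\end{align}
defines a semigroup of positive, mass preserving contractions on $X_1$, and $U(t)f_0$ solves \eqref{eq}--\eqref{ic}. If $f_0\ge0$, it is the only nonnegative mass conserving solution. Moreover, every solution with $\int_0^T\|Sf(t)\|_1\dd t<\infty$ equals $U(t)f_0$.
\end{Lemma}

\begin{proof}
Put $F(x,t)=e^{-tS(x)}f_0(x)$ and
\[
\K g(x,t)=\int_0^te^{-(t-s)S(x)}\int_x^\infty b(x,y)S(y)g(y,s)\dd y\dd s .
\]
Given condition ii of Definition~\ref{def}, conditions i and iii are equivalent to $f=F+\K f$.

Let $f_0\ge0$. Conditioning on the last jump shows that $x\K^nF(x,t)$ is the density of the measure $\int\PP_y(Z_t\in\cdot\,,\Nt=n)\,yf_0(y)\dd y$. Hence $f=\sum_{n\ge0}\K^nF$ satisfies \eqref{dual} and $f=F+\K f$. Condition ii holds wherever $f(x,T)<\infty$. The semigroup law is the Markov property, and signed data are handled by linearity. By iteration, every nonnegative solution dominates $\sum_n\K^nF$, so it equals this sum if it has the same mass.

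For the last assertion, fix $t$ and let $q_n=\int_0^t\|S\K^n|f|(s)\|_1\dd s$, so that $q_0<\infty$. Tonelli's theorem and \eqref{standing} give $\|\K^n|f|(t)\|_1+q_n=q_{n-1}$. Thus $\|\K^n|f|(t)\|_1\to0$, and we may let $n\to\infty$ in $f=\sum_{j<n}\K^jF+\K^nf$.
\end{proof}

\subsection{A priori estimates}

\begin{Proposition}\label{prop:lyap}
Let $q\ge1$ and $\lambda\ge0$, and let $W\ge0$ be a Borel function with $qS\,PW\le(S+\lambda)W$ on $(0,R]$. Then
\[
\E_y\big[q^{\Nt}W(Z_t)\big]\le e^{\lambda t}W(y)\qquad\text{for }y\in(0,R],\ t\ge0 .
\]
If the assumption holds for a.e.\ $y$, so does the conclusion.
\end{Proposition}

\begin{proof}
Let $v_n(t,y)$ be the expectation restricted to $\{\Nt<n\}$, so that $v_0=0$. If $v_n(t,\cdot)\le e^{\lambda t}W$ for all $t$, conditioning on the first jump gives
\begin{align*}
v_{n+1}(t,\cdot)&=e^{-tS}W+\int_0^tqSe^{-sS}Pv_n(t-s,\cdot)\dd s\\
&\le e^{-tS}W+(S+\lambda)W\int_0^te^{-sS+\lambda(t-s)}\dd s=e^{\lambda t}W .
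\end{align*}
Now let $n\to\infty$. Null sets play no role, because $P$ has a density.
\end{proof}

\begin{Proposition}\label{prop:green}
Assume $H_2$. Then $H_3$ holds, and the density $\Gamma(y,\cdot)$ of $\sum_{n\ge1}\PP_y(Y_n\in\cdot)$ satisfies
\begin{align}\label{green}
\Gamma(y,x)\le\frac{4\bar b^2}{x}\one_{\{x<y\}} .
\end{align}
Moreover, for $f_0\in X_1$ and $x>0$,
\begin{align}\label{flux}
\int_0^\infty\!\!\int_x^\infty S(y)\,|U(t)f_0(y)|\dd y\dd t\le\frac{4\bar b}{x}\|f_0\|_1 .
\end{align}
\end{Proposition}

\begin{proof}
Under $\PP_y$ the density of $Y_1$ is at most $\bar b/y$. With $\gamma=1-1/(2\bar b)$ we get $\PP_y(Y_1\le\gamma y)\ge1/2$. Hence $\E_yY_1\le(1+\gamma)y/2$, which implies $H_3$.

Fix $x>0$ and set $V(y)=1/\max\{y,\gamma x\}$. Then $PV\ge V$ everywhere, and $PV(y)-V(y)\ge(1-\gamma)/(2\gamma y)$ for $y>x$. We sum along the chain and use $V\le1/(\gamma x)$ to obtain
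\begin{align}\label{visits}
\E_y\sum_{n\ge0}\frac{\one_{\{Y_n>x\}}}{Y_n}\le\frac{2}{(1-\gamma)x}=\frac{4\bar b}{x}.
\end{align}
Given $Y_n$, the density of $Y_{n+1}$ at $x$ is at most $\bar b\one_{\{Y_n>x\}}/Y_n$, so \eqref{green} follows. Finally, $\E_y\int_0^\infty S(Z_t)Z_t^{-1}\one_{\{Z_t>x\}}\dd t$ is at most the left side of \eqref{visits}. Together with \eqref{dual} for $|f_0|$, this gives \eqref{flux}.
\end{proof}

\subsection{Existence of global solutions}

\begin{Theorem}[Existence criterion]\label{thm:ex}
Let $r\ge1$ and $T>0$, and consider the following statements.
\begin{enumerate}
\item[(a)] For every $f_0\in X_{0,r}^+$, problem \eqref{eq}--\eqref{ic} has a mass conserving solution in $\mathcal C([0,T];X_{0,r}^+)$.
\item[(b)] There are $\lambda>0$ and a Borel function $w$ such that, for a.e.\ $y$,
\[
c(1+y^r)\le w(y)\le C(1+y^r),\qquad S(y)\int_0^yb(x,y)w(x)\dd x\le(S(y)+\lambda)w(y).
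\]
\item[(c)] $\min\{1,S(y)\}\,\nu(y)\le C(1+y^r)$ for a.e.\ $y$.
\end{enumerate}
Then {\rm(a)} and {\rm(b)} are equivalent and imply {\rm(c)}. All three are equivalent if $S$ is bounded, or if $r>1$ and $H_3$ holds. If $r=1$ and $H_3$ holds, then {\rm(a)} follows from {\rm(c)} with $y^r$ replaced by $y^l$ for some $l\in(0,1)$.
\end{Theorem}

The implication from (b) to (a) is the usual Lyapunov argument, and weight inequalities of this kind are familiar from \cite{BLL,KLL1}. The point of the theorem is that the conditions are also necessary.

\begin{proof}
\emph{(b) implies (a).} Proposition~\ref{prop:lyap} with $q=1$ and $W(y)=w(y)/y$ gives
\begin{align}\label{wbound}
\int_0^\infty w\,|U(t)f_0|\dd x\le e^{\lambda t}\int_0^\infty w\,|f_0|\dd x .
\end{align}
For $f_0\ge0$ the function $U(t)f_0-e^{-tS}f_0$ is nonnegative. Its integral against $w$ is at most $\int(e^{\lambda t}-e^{-tS})wf_0\dd x$, which tends to $0$ with $t$. So $U$ is a strongly continuous semigroup on $X_{0,r}$, and (a) follows.

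\emph{(a) implies (b).} Let $n(t,y)=y\,\E_y[1/Z_t]$. This function is at least $1$ and is nondecreasing in $t$. By Lemma~\ref{lem:U}, $\int n(T,y)f_0(y)\dd y=\|U(T)f_0\|_0$ is finite for every $f_0\in X_{0,r}^+$. Therefore $n(T,y)\le C(1+y^r)$ a.e. The function $W_0(y)=y^{-1}+y^{r-1}$ then satisfies $\E_yW_0(Z_T)\le(C+1)W_0(y)$ a.e. The law of $Z_T$ is absolutely continuous apart from an atom at $y$, so this inequality can be iterated. It yields
\[
n(t,y)\le(C+1)^{1+t/T}(1+y^r)\qquad\text{for a.e.\ $y$ and all }t\ge0 .
\]
For large $\lambda$, the function $\hat n(y)=\lambda\int_0^\infty e^{-\lambda t}n(t,y)\dd t$ thus lies between $1$ and $C(1+y^r)$ a.e. Conditioning on the first jump gives
\[
(\lambda+S(y))\,\hat n(y)=\lambda+S(y)\int_0^yb(x,y)\hat n(x)\dd x .
\]
Since $\int_0^yx^rb(x,y)\dd x\le y^r$, the weight $w(y)=\hat n(y)+y^r$ satisfies (b).

\emph{(b) implies (c).} As $w\ge c$, we have $cS\nu\le C(S+\lambda)(1+y^r)$ a.e., which is (c).

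\emph{From (c) to (b).} Put $l=r$, except in the last case of the theorem. The assumption gives $S\nu\le C_0(1+S)(1+y^l)$ a.e. If $S$ is bounded, $w=1+y^r$ satisfies (b). In the other cases we set
\[
V(y)=y^{r-1}\quad\text{if }r>1,\qquad V(y)=2-(1+y)^{l-1}\quad\text{if }r=1 .
\]
This function is increasing, so $PV\le V$. Let $y\ge y_1$. By \eqref{theta} and Markov's inequality, the event $\{1+Y_1\le\sqrt\theta(1+y)\}$ has probability at least $1-\sqrt\theta$, and on it we also have $Y_1\le\sqrt\theta\,y$. Hence $y(V-PV)(y)\ge c_0(1+y^l)$ for some $c_0>0$ and all $y\ge y_1$. The weight $w(y)=1+(C_0/c_0)\,yV(y)$ is comparable to $1+y^r$, and
\[
S\Big(\int_0^ybw\dd x-w\Big)\le S\nu-\frac{C_0}{c_0}\,Sy(V-PV)\le C_0(1+\bar S(y_1))(1+y^l)\le\lambda w
\]
for a suitable $\lambda$.
\end{proof}

\begin{Remark}
Under $H_1$ and $H_2$, either $S$ is bounded, or $r>1$ and $H_3$ holds. So (c) is exactly the condition under which the conclusion (a) of \cite[Theorem 2.1]{Das} is valid. It does not follow from $H_1$ and $H_2$. Indeed, take $S=1$, $k(y)=2e^y$ and
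\[
b(x,y)=\frac{\one_{\{ye^{-k(y)}<x<y\}}}{x\,(1-e^{-k(y)})}.
\]
Then $xb\le2$, while $\nu(y)\ge2e^y$.
\end{Remark}

\subsection{Uniqueness and dependence on the data}

\begin{Corollary}
If {\rm(a)} holds, the solution in {\rm(a)} is unique and extends to all $t\ge0$. Two such solutions satisfy
\[
\|f(t)-\hat f(t)\|_{0,r}\le Ce^{\lambda t}\|f_0-\hat f_0\|_{0,r}.
\]
If in addition $H_2$ holds, $S$ and $f_0$ are continuous, and $b$ is continuous on $\{0<x<y\}$, then $f$ has a version that is continuous on $(0,\infty)\times[0,\infty)$.
\end{Corollary}

\begin{proof}
The first part follows from Lemma~\ref{lem:U} and \eqref{wbound}. For the second, write $f=F+\K f$. For $x\ge\delta>0$ the integrand in $\K f(x,t)$ is at most $\bar b\delta^{-1}S(y)f(y,s)\one_{\{y>\delta\}}$. This is integrable by \eqref{flux}, so dominated convergence applies.
\end{proof}

\section{Uniqueness for the backward problem}\label{S3}

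From now on $a=(a_p)_{p\ge1}$ is a nondecreasing sequence of positive numbers. For a Borel function $\Lambda\ge0$, let $\Q(\Lambda,a)$ be the linear space of all $f_0\in X_1$ for which there is a constant $C$ with
\[
\int_0^\infty\Lambda(x)^p\,x|f_0(x)|\dd x\le(Ca_p)^p\qquad\text{for }p=1,2,\dots
\]
The relevant condition on $a$ is
\begin{align}\label{carleman}
\sum_{p\ge1}\frac1{\sqrt{p\,a_p}}=\infty .
\end{align}
For $a_p=p\log^\gamma(e+p)$ with $\gamma\ge0$, it holds if and only if $\gamma\le2$.

\begin{Theorem}[Backward uniqueness]\label{thm:bu}
Let $T>0$, and let $f_0\in X_1$ satisfy $U(T)f_0=0$. Then $f_0=0$ in each of the following cases.
\begin{enumerate}
\item[(i)] $f_0\in\Q(\bar S,a)$ for some $a$ satisfying \eqref{carleman}.
\item[(ii)] $H_3$ holds, and $f_0\in\Q(\log(1+x),a)$ for some $a$ satisfying \eqref{carleman}.
\item[(iii)] $H_2$ and $H_4$ hold.
\end{enumerate}
In particular, if $H_2$ holds and $S$ is nondecreasing, two nonnegative mass conserving solutions that agree at one time agree at all times.
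\end{Theorem}

Since $\log^p(1+x)\le(p/(r-1))^p(1+x)^{r-1}$, case (ii) with $a_p=p$ covers every $f_0\in X_1\cap X_r$ with $r>1$. No bound on $\nu$ is needed in any of the three cases.

For the proof we may assume $\|f_0\|_1\le1$. Given a Borel function $\phi$ with $|\phi|\le1$ and support in $[\delta,1/\delta]$ for some $\delta\in(0,1)$, we set
\[
u(t,y)=\E_y\phi(Z_t),\qquad G(t)=\int_0^\infty u(t,y)\,yf_0(y)\dd y .
\]
The function $G$ is continuous on $[0,\infty)$, and it vanishes on $[T,\infty)$ by \eqref{dual}. If $G(0)=0$ for every such $\phi$, then $f_0=0$.

\subsection{Quasi-analyticity in time}
We use the Denjoy--Carleman theorem \cite[Theorem 1.3.8]{Hor} in the following form. Let $(L_n)$ be positive and increasing with $\sum1/L_n=\infty$. If a smooth function on an interval satisfies $|G^{(n)}|\le(CL_n)^n$ for all $n\ge1$ and vanishes on a subinterval, then it vanishes identically.

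The idea of applying this theorem to orbits comes from the theory of quasi-analytic vectors \cite{Nus}. The direct bound $|\partial_t^nu|\le(2\bar S)^n$ would lead to the stronger requirement $\sum1/a_p=\infty$. We reach \eqref{carleman} because the exponent in \eqref{disc} below is quadratic in the distance from the real axis.

\begin{proof}[Proof of Theorem~\ref{thm:bu}, cases (i) and (ii)]
Let $\Lambda=\bar S$ in case (i) and $\Lambda(y)=\log(1+y)$ in case (ii). Let $\Delta_n=\{s\in[0,1]^{n+1}:s_0+\dots+s_n=1\}$ carry the measure $\mathrm{d}s_0\cdots\mathrm{d}s_{n-1}$, which is a unit mass if $n=0$. The series
\[
u(\zeta,y)=\sum_{n\ge0}\zeta^n\,\E_y\Big[\phi(Y_n)\prod_{j<n}S(Y_j)\int_{\Delta_n}e^{-\zeta\sum_{j\le n}s_jS(Y_j)}\dd s\Big]
\]
is entire in $\zeta$, because $S(Y_j)\le\bar S(y)$. For $\zeta=t>0$ its $n$-th term is $\E_y[\phi(Z_t);\Nt=n]$, so it extends $u(\cdot,y)$. Taking absolute values term by term, we find for $\tau=\operatorname{Re}\zeta>0$ that
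\begin{align}\label{complex}
|u(\zeta,y)|\le\E_y\big[q^{\mathcal N_\tau}\big],\qquad q=|\zeta|/\tau .
\end{align}

Fix $t_0\in(0,T)$. Let $t\in[t_0,2T]$ and $|\zeta-t|=\rho\le\rho_0$, where $\rho_0\le t_0/2$. Then $\tau\le3T$ and $q-1\le2\rho^2/t_0^2$.

In case (i), Proposition~\ref{prop:lyap} applies on $(0,y]$ with $W=1$ and $\lambda=(q-1)\bar S(y)$. In case (ii), we take $\rho_0$ so small that $q\le1/\theta$, define $\epsilon\in[0,1]$ by $\theta^\epsilon=1/q$, and set $W(y)=(1+y)^\epsilon$. Jensen's inequality and \eqref{theta} give $qPW\le W$ on $[y_1,\infty)$, and $PW\le W$ holds everywhere. So Proposition~\ref{prop:lyap} applies with $\lambda=(q-1)\bar S(y_1)$. Here $W\ge1$ and $\epsilon\le C\rho^2$. In both cases \eqref{complex} gives
\begin{align}\label{disc}
|u(\zeta,y)|\le\exp\big(C\rho^2(1+\Lambda(y))\big).
\end{align}

For $n\ge1$ we use Cauchy's inequality with $\rho=\rho_0\sqrt{n/(n+\Lambda(y))}$ and obtain
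\[
|\partial_t^nu(t,y)|\le n!\,\rho^{-n}e^{C\rho_0^2n}\le C^n\big(n(n+\Lambda(y))\big)^{n/2}.
\]
We integrate against $y|f_0(y)|\dd y$ and use the Cauchy--Schwarz and Minkowski inequalities. It follows that $G$ is smooth on $[t_0,2T]$ and
\[
|G^{(n)}|\le(CL_n)^n,\qquad L_n=\sqrt{n(n+a_n)} .
\]
Now $\sqrt2/L_n\ge\min\{1/n,(na_n)^{-1/2}\}$. By Cauchy's condensation test, \eqref{carleman} means that $\sum_j(2^j/a_{2^j})^{1/2}=\infty$. Hence $\sum_j\min\{1,(2^j/a_{2^j})^{1/2}\}=\infty$, and the same test gives $\sum1/L_n=\infty$. Thus $G=0$ on $[t_0,2T]$. Letting $t_0\to0$, we get $G(0)=0$.
\end{proof}

\subsection{Slow rates}
Under the slow alternative in $H_4$, smallness propagates in both directions of time. The iteration is of the kind used in the uniqueness theorems of Osgood and of T\"acklind \cite{Tack}. Put $\varrho(x)=\min\{x,\sqrt x\}$.

\begin{Proposition}\label{prop:slow}
Assume $H_2$ and the slow alternative in $H_4$. For all $T,\epsilon>0$ there is $\eta>0$ with the following property. If $\|f_0\|_1\le1$ and the function
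\[
\omega(t)=\int_0^\infty\varrho(x)\,|U(t)f_0(x)|\dd x
\]
is at most $\eta$ at one point of $[0,T]$, then $\omega\le\epsilon$ on $[0,T]$.
\end{Proposition}

\begin{proof}
Write $f(t)=U(t)f_0$. Let $R\ge1$, and let $I$ be the interval with endpoints $t,t'\in[0,T]$, taken in either order. For a.e.\ $x$,
\[
|f(x,t)|\le|f(x,t')|+\int_I\Big(S(x)|f(x,s)|+\int_x^\infty b(x,y)S(y)|f(y,s)|\dd y\Big)\dd s .
\]
We multiply by $\varrho$ and integrate over $(0,R)$. By \eqref{standing} and $H_2$,
\[
\int_0^R\varrho(x)b(x,y)\dd x\le2\bar b\,\varrho(\min\{y,R\}).
\]
In view of \eqref{flux}, parents of size $y>R$ contribute at most $8\bar b^2R^{-1/2}$. Also $\int_R^\infty\varrho|f(t)|\dd x\le R^{-1/2}$. Therefore
\[
\omega(t)\le\omega(t')+9\bar b^2R^{-1/2}+3\bar b\,\bar S(R)\int_I\omega(s)\dd s ,
\]
and Gronwall's inequality gives
\[
\omega(t)\le e^{3\bar b\bar S(R)|t-t'|}\big(\omega(t')+9\bar b^2R^{-1/2}\big).
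\]
Put $B=e(1+9\bar b^2)$ and $\tau_n=\big(3\bar b(1+\bar S(B^{2n}))\big)^{-1}$. The choice $R=B^{2n}$ shows that
\[
\omega(t')\le B^{-n}\ \text{ and }\ |t-t'|\le\tau_n\qquad\text{imply}\qquad\omega(t)\le B^{-(n-1)} .
\]
Since $\bar S$ is nondecreasing, the slow alternative gives $\sum\tau_n=\infty$. Choose $m\ge1$ with $B^{-m}\le\epsilon$, and then $n$ with $\tau_{m+1}+\dots+\tau_n\ge T$. The number $\eta=B^{-n}$ has the required property.
\end{proof}

\subsection{Fast rates}
Under the fast alternative we use the Phragm\'en--Lindel\"of method of Lasiecka, Renardy and Triggiani \cite{LRT}. The bound that it requires comes from \eqref{green} and from the fact that sizes decrease.

\begin{proof}[Proof of Theorem~\ref{thm:bu}, case (iii)]
Under the slow alternative we apply Proposition~\ref{prop:slow} with $\omega(T)=0$. Assume therefore the fast alternative.

The function $h(z)=\int_0^Te^{-zt}G(t)\dd t$ is entire and of exponential type. On $\{\operatorname{Re}z\ge0\}$ it is bounded by $h_0=\int_0^T|G|\dd t$. For $\operatorname{Re}z>0$ we extend the integral to $(0,\infty)$ and average over the holding times. This gives
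\begin{align}\label{resolvent}
h(z)=\int_0^\infty\E_y\Big[\sum_{n\ge0}\frac{\phi(Y_n)}{S(Y_n)+z}\prod_{j<n}\frac{S(Y_j)}{S(Y_j)+z}\Big]\,yf_0(y)\dd y .
\end{align}
Let $z\ne0$ with $|\arg z|\le3\pi/4$. For $s\ge0$ we have $|s+z|\ge\max\{s,|z|\}/\sqrt2$, and hence $|s/(s+z)|\le1+\sqrt2\min\{1,|z|/s\}$. Define
\[
V_z(x)=|\phi(x)|+\sqrt2\,\min\{1,|z|/S(x)\}\,\one_{\{x\ge\delta\}}\le3 .
\]
If $\phi(Y_n)\ne0$, then $Y_j\ge\delta$ for all $j\le n$. So the sum of the absolute values of the terms in \eqref{resolvent} is at most
\[
\frac{\sqrt2}{|z|}\sum_{n\ge0}V_z(Y_n)\prod_{j<n}\big(1+V_z(Y_j)\big)\le\frac{4\sqrt2}{|z|}\prod_{j\ge1}\big(1+V_z(Y_j)\big).
\]
We expand the last product and use the Markov property and \eqref{green}. With $x_0=y$,
\begin{align*}
\E_y\prod_{j\ge1}\big(1+V_z(Y_j)\big)
&=1+\sum_{m\ge1}\int_{y>x_1>\dots>x_m>0}\ \prod_{i=1}^m\Gamma(x_{i-1},x_i)V_z(x_i)\dd x_i\\
&\le\exp\Big(4\bar b^2\int_0^\infty V_z(x)\frac{\mathrm{d}x}x\Big).
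\end{align*}
The last integral is finite, because $\min\{1,|z|/S\}\le(1+|z|)/(1+S)$. By the same inequality and dominated convergence, it is $o(|z|)$ as $|z|\to\infty$.

The partial sums of the right side of \eqref{resolvent} are thus holomorphic and locally uniformly bounded in the sector $|\arg z|<3\pi/4$, and they converge there. By Vitali's theorem and the identity theorem, \eqref{resolvent} holds throughout this sector. By continuity we conclude that $|h(z)|\le e^{o(|z|)}$ on the rays $\arg z=\pm3\pi/4$.

For $\epsilon>0$, the function $e^{\epsilon z}h(z)$ is therefore bounded on these rays, and it is bounded by $h_0$ on the imaginary axis. The rays cut the left half-plane into three sectors of opening at most $\pi/2$. By the Phragm\'en--Lindel\"of theorem the function is bounded in each of them, and hence it is bounded by $h_0$ in the left half-plane. Letting $\epsilon\to0$, we see that $h$ is bounded on $\mathbb C$, and so constant. Since $h(z)\to0$ as $z\to+\infty$, we get $h=0$, and thus $G=0$.
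\end{proof}

\begin{Remark}
We do not know whether $H_4$ can be removed from case (iii). This concerns only rates for which $1+S$ is not comparable to a nondecreasing function, and only data not covered by case (ii).
\end{Remark}

\section{Optimality of the moment condition}\label{S4}

Breakage is called binary if $\nu\equiv2$ and $b(x,y)=b(y-x,y)$ for $0<x<y$.

\begin{Theorem}[Merging of solutions]\label{thm:sharp}
Let $T>0$, and suppose that $\sum_p(pa_p)^{-1/2}<\infty$. In each of the following two settings there are kernels and nonzero data $f_0^+,f_0^-\in X_{0,1}^+$ such that
\[
f_0^+f_0^-=0\quad\text{a.e.},\qquad U(t)f_0^+=U(t)f_0^-\quad\text{for all }t\ge T .
\]
\begin{enumerate}
\item[(i)] The rate is $S(x)=x^\alpha$ with any prescribed $\alpha>0$, and $2\le\nu(y)\le2+y$. If $\alpha>1$, breakage is binary. The data lie in $\Q(\bar S,a)$, and both solutions lie in $\mathcal C([0,T];X_{0,r}^+)$ for every $r\ge1$.
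\item[(ii)] $S(x)\le C\log^2(1+x)$, $H_3$ holds, and $2\le\nu\le8$. The data lie in $\Q(\log(1+x),a)$.
\end{enumerate}
\end{Theorem}

Together with Theorem~\ref{thm:bu}, this gives the following characterization.

\begin{Corollary}
Let $T,\alpha>0$. Each of the following statements is equivalent to \eqref{carleman}.
\begin{enumerate}
\item For $S(x)=x^\alpha$ and every $b$, the map $U(T)$ is injective on $\Q(x^\alpha,a)$.
\item For every $S$ and every $b$ satisfying $H_3$, the map $U(T)$ is injective on $\Q(\log(1+x),a)$.
\end{enumerate}
\end{Corollary}

As in the examples of Tychonoff and T\"acklind for the heat equation \cite{Tych,Tack}, the solution will be built from the derivatives of one function that is not quasi-analytic. We first choose a sequence of rates. Next we construct a signed solution of a Markov chain on a tree that vanishes at time $T$. Finally we realize this chain inside \eqref{eq}.

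\subsection{Choice of the rates}

\begin{Lemma}\label{lem:rates}
Under the assumptions of Theorem~\ref{thm:sharp}, let $\beta\in(1,2]$. There is a strictly increasing sequence $N_k>\max\{1,k/T\}$ such that $N_k/k^\beta$ is strictly decreasing, $N_k\le Ca_k$, and
\begin{align}\label{Nk}
\sum_{k\ge1}(kN_k)^{-1/2}<\infty,\qquad\sum_{k\ge1}N_k^pe^{-3k}\le(Ca_p)^p\quad\text{for }p=1,2,\dots
\end{align}
\end{Lemma}

\begin{proof}
Let $\tilde a_k=\min_{j\le k}a_j(k/j)^\beta\le a_k$. This sequence is nondecreasing, and $\tilde a_k/k^\beta$ is nonincreasing. Since $i^{\beta/2-1}a_i^{-1/2}$ is nonincreasing in $i$,
\[
(k\tilde a_k)^{-1/2}=k^{-(1+\beta)/2}\max_{j\le k}j^{\beta/2}a_j^{-1/2}\le k^{-(1+\beta)/2}\sum_{i\le k}i^{\beta/2-1}a_i^{-1/2}.
\]
Summing over $k$ gives $\sum_k(k\tilde a_k)^{-1/2}\le C\sum_i(ia_i)^{-1/2}<\infty$. Moreover $a_k\ge ck$, because $k(ka_k)^{-1/2}\le\sum_i(ia_i)^{-1/2}$.

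Set $N_k=1+k/T+\tilde a_k$. Only the last inequality in \eqref{Nk} remains to be checked. It follows from $N_k^p\le N_p^p\max\{1,k/p\}^{2p}\le N_p^pe^{2k}$.
\end{proof}

\subsection{A vanishing solution on a tree}
Put $h_k=1/N_k$ and
\[
\V_k=\big\{(j_1,\dots,j_k)\in\{0,1,2,\dots\}^k:\ j_1h_1+\dots+j_kh_k<T\big\},\qquad\V=\bigcup_{k\ge1}\V_k .
\]
The successor of $v=(j_1,\dots,j_k)$ is
\[
v^-=\begin{cases}(j_1,\dots,j_{k-1},j_k-1),&j_k\ge1,\\(j_1,\dots,j_{k-1}),&j_k=0,\ k\ge2 .\end{cases}
\]
The successor of the root $o=(0)$ is an additional state $\partial$. We consider the chain that jumps from $v\in\V_k$ to $v^-$ at rate $N_k$.

\begin{Lemma}\label{lem:tree}
There are real functions $m_v\in\mathcal C^\infty([0,T])$, $v\in\V$, such that $m_o\not\equiv0$ and, with $\sigma_v=N_km_v$ for $v\in\V_k$,
\begin{align}\label{tree}
m_v'=-\sigma_v+\sum_{w:\,w^-=v}\sigma_w,\qquad m_v(T)=0,\qquad\sum_{v\in\V_k}\sup_{[0,T]}|m_v|\le Ce^{-4k}.
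\end{align}
\end{Lemma}

\begin{proof}
Let $\eta=e^{-5}/T$. We first construct a nonzero $\sigma\in\mathcal C_c^\infty(\mathbb R)$ with support in $(0,T)$ such that
\begin{align}\label{bump}
\sup|\sigma^{(2k)}|\le C\prod_{i=1}^k(\eta\,iN_i)\qquad\text{for all }k\ge0 .
\end{align}
We use the standard infinite convolution \cite[Section 1.3]{Hor}. The numbers $\ell_i=2(\eta iN_i)^{-1/2}$ are summable by \eqref{Nk}. Choose $i_0$ with $\sum_{i>i_0}\ell_i<T/4$, and let $\chi_i=\ell_i^{-1}\one_{(0,\ell_i)}$. Let $\sigma$ be the convolution of a probability density in $\mathcal C_c^\infty(0,T/2)$ with all the densities $\chi_i*\chi_i$, $i>i_0$. The measure $(\chi_i*\chi_i)''$ has total variation $4/\ell_i^2=\eta iN_i$. We put up to $2i_0$ derivatives on the first factor and two on each of the following factors, and obtain \eqref{bump}.

Consider the commuting operators
\[
E_kg(t)=g(t+h_k),\qquad R_kg(t)=g(t)+h_kg'(t)-g(t+h_k).
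\]
Both preserve the property of vanishing on $[T,\infty)$, and $\sup|R_kg|\le\frac12h_k^2\sup|g''|$ by Taylor's formula. For $v=(j_1,\dots,j_k)\in\V_k$ define
\[
\sigma_v=E_1^{j_1}\cdots E_k^{j_k}R_1\cdots R_{k-1}\sigma,\qquad m_v=h_k\sigma_v .
\]
Then $m_v(T)=0$, $m_o=h_1\sigma$, and $m_v'=-\sigma_v+E_k\sigma_v+R_k\sigma_v$. Here $R_k\sigma_v=\sigma_w$ for $w=(j_1,\dots,j_k,0)$. Likewise $E_k\sigma_v=\sigma_w$ for $w=(j_1,\dots,j_k+1)$, if this tuple belongs to $\V_k$. If it does not, the total shift is at least $T$, and $E_k\sigma_v$ vanishes on $[0,T]$. No other vertex has successor $v$, so the differential equation in \eqref{tree} holds.

To count the vertices we use $(1-e^{-s})^{-1}\le1+1/s$ and $TN_i\ge i$:
\[
\#\V_k\le\sum_{j_1,\dots,j_k\ge0}e^{k-\frac kT\sum_ij_ih_i}\le e^k\prod_{i=1}^k\Big(1+\frac{TN_i}k\Big)\le\prod_{i=1}^k\frac{2eTN_i}{i}.
\]
Together with \eqref{bump}, this gives
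\[
\sum_{v\in\V_k}\sup|m_v|\le C\,\frac{2eT}k\prod_{i=1}^{k-1}\Big(\frac{2eTN_i}i\cdot\frac{1}{2N_i^2}\cdot\eta\,iN_i\Big)\le C(eT\eta)^{k-1}\le Ce^{-4k}.\qedhere
\]
\end{proof}

\subsection{Realization by fragmentation kernels}
For a bounded interval $I$ write $e_I=\one_I/|I|$. The next lemma lets an interval act as a single state with rate $N$, although $S$ is not constant on it.

\begin{Lemma}\label{lem:cell}
Let $I$ and $I'$ be bounded open intervals in $(0,\infty)$, with $I'$ to the left of $I$. Suppose that $2N\le S\le3N$ on $I$, where $N>0$. Then there is a Borel family of probability densities $\kappa(y,\cdot)$, $y\in I$, carried by $(I\cup I')\cap(0,y)$, such that
\[
\int_I\kappa(y,x)S(y)e_I(y)\dd y-S(x)e_I(x)=N\big(e_{I'}(x)-e_I(x)\big).
\]
\end{Lemma}

\begin{proof}
Write $I=(\xi,\xi')$ and set
\[
\Phi(y)=\int_y^{\xi'}S,\qquad\Psi(y)=\int_y^{\xi'}(S-N),\qquad\mu_i=(2/3)^i\,\Psi(\xi).
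\]
Both functions are continuous and strictly decreasing on $I$, and $\Psi\le\frac23\Phi$. For $i\ge0$ define the following subsets of $I$:
\[
A_i=\{\mu_{i+1}<\Phi\le\mu_i\},\qquad B_i=\{\mu_{i+1}<\Psi\le\mu_i\},\qquad A_*=\{\Phi>\mu_0\}.
\]
The sets $A_*,A_0,A_1,\dots$ partition $I$, and so do the sets $B_i$. Moreover
\[
\int_{A_i}S=\int_{B_i}(S-N)=\mu_i-\mu_{i+1},\qquad\int_{A_*}S=N|I| .
\]
If $x\in B_i$ and $y\in A_i$, then $\Phi(x)\ge\frac32\Psi(x)>\mu_i\ge\Phi(y)$, so $x<y$. Put
\[
\kappa(y,\cdot)=\frac{(S-N)\one_{B_i}}{\mu_i-\mu_{i+1}}\quad\text{for }y\in A_i,\qquad\kappa(y,\cdot)=e_{I'}\quad\text{for }y\in A_* .
\]
Then $\int_I\kappa(y,\cdot)S(y)e_I(y)\dd y=(S-N)e_I+Ne_{I'}$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
In each setting we construct a solution $f\not\equiv0$ on $[0,T]$ with $f(T)=0$ and $\int_0^T\|Sf(t)\|_1\dd t<\infty$. Lemma~\ref{lem:U} then gives $f(t)=U(t)f_0$. Hence $f_0\ne0$, $U(T)f_0=0$ and $\int xf_0\dd x=0$. The positive and negative parts $f_0^\pm$ of $f_0$ are thus both nonzero, and their solutions agree for $t\ge T$.

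\smallskip
\emph{Setting (i): the kernel.} We use Lemma~\ref{lem:rates} with $\beta=\min\{\alpha,2\}$ if $\alpha>1$, and with $\beta=2$ otherwise. Put
\[
z_k=(2N_k)^{1/\alpha},\qquad z_0=\frac{z_1}2,\qquad n_k=1+\Big\lfloor\frac{z_k-z_{k-1}}{z_1}\Big\rfloor\qquad(k\ge1).
\]
Choose $D_k=(z_k,z_k')$ so short that $z_k'<z_{k+1}$, that $S\le3N_k$ on $D_k$, and that $z_k'-z_{k-1}<n_kz_1$. Choose disjoint open intervals $I_v\subset D_k$, $v\in\V_k$, arranged from left to right in order of increasing $j_k$. Let $I_\partial=(z_0,z_1)$. Then $I_{v^-}$ always lies to the left of $I_v$. We write $e_v=e_{I_v}$.

For $v\in\V_k$ and $y\in I_v$, take $\kappa$ from Lemma~\ref{lem:cell} with $(I,I',N)=(I_v,I_{v^-},N_k)$, extended by zero, and define
\[
b(x,y)=\kappa(y,x)+n_k^2\,\kappa(y,y-n_kx).
\]
In words, the particle leaves one fragment with law $\kappa(y,\cdot)$, and the rest of it splits into $n_k$ equal pieces. These pieces are smaller than $z_1$. For all other $y$ let $b(x,y)=2/y$ on $(0,y)$. Then \eqref{standing} holds. Since $z_1>1$, we also have $2\le\nu(y)\le2+y$.

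If $\alpha>1$, then $z_k/k$ is strictly decreasing. So $z_k-z_{k-1}<z_{k-1}/(k-1)\le z_1$ for $k\ge2$. Hence $n_k=1$ for all $k\ge1$, and breakage is binary.

\emph{Setting (i): the solution.} By Lemma~\ref{lem:cell},
\[
\A e_v=N_k(e_{v^-}-e_v)+d_v\qquad(v\in\V_k),
\]
where $d_v\ge0$ is carried by $(0,z_1)$ and $\|d_v\|_0\le3N_kn_k$. The restriction $\A_0$ of $\A$ to $L^1(0,z_1)$ is a bounded operator on that space. With the functions of Lemma~\ref{lem:tree}, set
\[
g(t)=-\int_t^Te^{(t-s)\A_0}\Big(\sigma_o(s)e_\partial+\sum_{v\in\V}m_v(s)d_v\Big)\dd s,\qquad f(t)=g(t)+\sum_{v\in\V}m_v(t)e_v .
\]
The sequences $N_k$, $z_k'$ and $n_k$ grow at most polynomially. By \eqref{tree}, the series above therefore converge absolutely and uniformly on $[0,T]$ in every $X_{0,r}$. The same is true of the series for $\partial_tf$, for $Sf$ and for the gain term of $\A f$. Thus
\[
\A f=\A_0g+\sigma_oe_\partial+\sum_vm_vd_v+\sum_v\Big(\sum_{w^-=v}\sigma_w-\sigma_v\Big)e_v=g'+\sum_vm_v'e_v=\partial_tf .
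\]
Clearly $f(T)=0$, and $f\not\equiv0$ because $m_o\not\equiv0$. By \eqref{tree} and \eqref{Nk},
\[
\int_0^\infty S^p\,x|f_0|\dd x\le C(2N_1)^p+C\sum_{k\ge1}(3N_k)^pz_k'e^{-4k}\le(Ca_p)^p .
\]
Finally $S\nu\le C(1+y^{\alpha+1})$. So for $r\ge\alpha+1$, statement (b) of Theorem~\ref{thm:ex} holds with $w=1+y^r$. Hence $U(t)f_0^\pm$ are continuous in $X_{0,r}$ for these $r$, and then for all $r\ge1$.

\smallskip
\emph{Setting (ii).} Take $\beta=2$. For $v\in\V_k$ let $|v|=k+j_1+\dots+j_k$, and let $|\partial|=0$. Then $|v^-|=|v|-1$, only finitely many vertices share a value of $|v|$, and
\[
k\le|v|\le k+TN_k\le2TN_k .
\]
Choose disjoint open intervals $I_v\subset(4^{|v|},2\cdot4^{|v|})$ for $v\in\V\cup\{\partial\}$, and now put $e_v(x)=\one_{I_v}(x)/(x|I_v|)$. For $v\in\V_k$ and $y\in I_v$ define
\[
S(y)=N_k,\qquad b(x,y)=y\,e_{v^-}(x).
\]
For all other $y$ let $S(y)=0$ and $b(x,y)=2/y$ on $(0,y)$. Then \eqref{standing} holds. For $v\in\V$, the fragments of $y\in I_v$ have sizes between $y/8$ and $y/2$. This gives $H_3$ and $2\le\nu\le8$. Also $S(y)\le N_1|v|^2\le C\log^2(1+y)$ on $I_v$.

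We have $\A e_v=N_k(e_{v^-}-e_v)$ for $v\in\V_k$, and $\A e_\partial=0$. By \eqref{tree},
\[
f(t)=\sum_{v\in\V}m_v(t)e_v-e_\partial\int_t^T\sigma_o(s)\dd s
\]
is a solution with the required properties. Here the series converge in $X_{0,1}$, because $\|e_v\|_0\le\|e_v\|_1=1$. Finally, $\log(1+x)\le CN_k$ on $I_v$ for $v\in\V_k$. So \eqref{tree} and \eqref{Nk} give $f_0\in\Q(\log(1+x),a)$.
\end{proof}

\section{The optimal control problem}\label{S5}

Fix $r\ge1$, constants $M,K,T>0$ and a target $f^\ast\in L^2(\mathbb R_+)$. The admissible controls are
\[
\Uad=\big\{f_0\in X_{0,r}^+:\ f_0\le M\text{ a.e.},\ \|f_0\|_r\le K\big\}.
\]
The cost is \eqref{cost} with $f(\cdot,T;f_0)=U(T)f_0$. It equals $+\infty$ if $U(T)f_0\notin L^2(\mathbb R_+)$.

\begin{Remark}
The admissible set of \cite{Das} is the same, but without the bound $\|f_0\|_r\le K$. That set is not closed in $L^2$, and the minimum over it need not be attained. For example, if $S=0$ and $f^\ast(x)=M/(1+x)$, the infimum is $0$, but $f^\ast\notin X_{0,r}$.
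\end{Remark}

\begin{Theorem}[Existence and uniqueness of the minimizer]\label{thm:opt}
Assume that either
\begin{enumerate}
\item[(i)] $r>1$ and $H_3$ holds, or
\item[(ii)] $r=1$, and $H_2$ and the slow alternative in $H_4$ hold.
\end{enumerate}
One of these is the case whenever $H_1$ and $H_2$ hold. Then $J$ has exactly one minimizer $\bar f_0$ in $\Uad$. Every minimizing sequence $(f_0^n)$ converges weakly to $\bar f_0$ in $L^2(\mathbb R_+)$, and $U(T)f_0^n\to U(T)\bar f_0$ strongly in $L^2(\mathbb R_+)$.
\end{Theorem}

\begin{proof}
The set $\Uad$ is convex. It is bounded in $L^2$, since $\int f_0^2\le M(M+K)$, and it is closed in $L^2$ by Fatou's lemma. Also $\inf J\le J(0)<\infty$. Hence every minimizing sequence has a subsequence along which $f_0^n\rightharpoonup\bar f_0\in\Uad$ and $U(T)f_0^n\rightharpoonup g$ in $L^2$.

We claim that $g=U(T)\bar f_0$. Let $\phi$ be bounded with compact support in $(0,\infty)$, and put $g_n=f_0^n-\bar f_0$. For $R\ge1$, \eqref{dual} gives
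\[
\int_0^\infty x\phi\,U(T)g_n\dd x=\int_0^R\E_y[\phi(Z_T)]\,yg_n(y)\dd y+\int_0^\infty x\phi\,U(T)\big(g_n\one_{(R,\infty)}\big)\dd x .
\]
For fixed $R$ the first term tends to $0$ as $n\to\infty$. The second term tends to $0$ as $R\to\infty$, uniformly in $n$. Indeed, in case (i) its modulus is at most $2KR^{1-r}\sup|\phi|$. In case (ii) we have $|x\phi|\le C\varrho$, $\|g_n\|_1\le2K$ and $\int_R^\infty\varrho|g_n|\dd x\le2KR^{-1/2}$, so Proposition~\ref{prop:slow} applies to $g_n\one_{(R,\infty)}/(2K)$. This proves the claim.

By weak lower semicontinuity of the norm, $\bar f_0$ is a minimizer. Since the $L^2$ norms of $U(T)f_0^n-f^\ast$ converge to the norm of the weak limit, the final states converge strongly along the subsequence.

If $\hat f_0$ is another minimizer, the parallelogram identity gives
\[
J\Big(\frac{\bar f_0+\hat f_0}2\Big)=\min J-\frac18\big\|U(T)(\bar f_0-\hat f_0)\big\|_{L^2}^2 .
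\]
So $U(T)(\bar f_0-\hat f_0)=0$. We conclude that $\bar f_0=\hat f_0$ from Theorem~\ref{thm:bu}(ii) with $a_p=p$ if $r>1$, and from Theorem~\ref{thm:bu}(iii) if $r=1$. As the limit is unique, the whole minimizing sequence converges.
\end{proof}

\section{Test cases}\label{S6}

The first two rates below are those of the benchmarks in \cite{Das}.

\subsection{Test case I (linear rate)}
Let $S(x)=x$ and $b(x,y)=2/y$. By Theorem~\ref{thm:bu}(iii), $U(T)$ is injective on $X_1$. Theorem~\ref{thm:opt} gives a unique optimal design for every $r>1$, whereas $H_1$ would require $r\ge2$.

The range $r>1$ is optimal here. For $s>0$, the function $(s+t)^2e^{-(s+t)x}$ is a solution of mass one \cite{ZM}. Take $r=K=1$ and $f^\ast(x)=T^2e^{-Tx}$. The data $s^2e^{-sx}$ are admissible for small $s$, so $\inf J=0$. Suppose that $U(T)f_0=f^\ast$ for some $f_0\in\Uad$. Injectivity of $U(T-s)$ gives $U(s)f_0=s^2e^{-sx}$ for $0<s<T$. Letting $s\to0$ we get $f_0=0$, a contradiction. So there is no minimizer.

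\subsection{Test case II (quadratic rate)}
Let $S(x)=x^2$. For every $b$ satisfying $H_2$, the final state determines the initial state in $X_1$. For general $b$, fix $\gamma\ge0$ and consider the data with
\begin{align}\label{gauss}
\int_0^\infty x|f_0(x)|\exp\Big(\frac{x^2}{\log^\gamma(e+x)}\Big)\dd x<\infty .
\end{align}
They form a class of backward uniqueness for every $b$ if and only if $\gamma\le2$.

Indeed, $x^{2p}\exp(-x^2/\log^2(e+x))\le(Cp\log^2(e+p))^p$, so Theorem~\ref{thm:bu}(i) applies when $\gamma\le2$. If $\gamma>2$, we use Theorem~\ref{thm:sharp}(i) with $a_p=p\log^{\gamma'}(e+p)$ and $2<\gamma'<\gamma$. The data constructed there have mass at most $Ce^{-3k}$ on $D_k$, where $ck\le x^2\le Ca_k$. On $D_k$ the exponent in \eqref{gauss} is thus $o(k)$, and \eqref{gauss} holds. Breakage in this counterexample is binary.

\subsection{Test case III (logarithmic rate)}
Let $S(x)=\max\{\log x,0\}$ and $b(x,y)=2/y$. Again $U(T)$ is injective on $X_1$ by Theorem~\ref{thm:bu}(iii). Here this cannot be deduced from analyticity on $X_1$.

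The jumps of $-\log Z_t$ are exponential with mean $1/2$. So for $y>1$ the process $\log Z_t+\frac12\int_0^tS(Z_s)\dd s$ is a $\PP_y$-martingale with variance at most $\frac t2\log y$. By the inequalities of Doob and Gronwall, $\log Z_t/\log y\to e^{-t/2}$ in probability as $y\to\infty$. Consequently the operator norm of $U(t)-U(s)$ on $X_1$ equals $2$ whenever $t\ne s$, and the semigroup is not analytic.

\end{document}
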